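\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\square$\medskip}
\newcommand{\eps}{\varepsilon}

\title{Trade-offs in Sponsored Search with Markovian Users:\\ Two Objectives versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search engine that assigns $n$ ads to $k$ slots has several objectives, such as clicks, advertiser value and revenue, and can balance them by maximizing a weighted sum. When click probabilities are separable, the best assignment is a ranking by score. A fixed number of objectives then gives only polynomially many {\em extreme outcomes}, meaning vectors of objective values that are uniquely best for some weights.

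We ask how many extreme outcomes there are under the Markovian user model of Aggarwal, Feldman, Muthukrishnan and P\'al, for objectives that are linear in the probabilities with which the ads are seen. With two objectives the number is polynomial in $n$, for all $k$ and all continuation probabilities, so the whole trade-off curve can be computed in polynomial time. With three objectives the worst-case number is $n^{\Theta(\log k)}$ for $2\le k\le n/2$, even if the ads are nearly identical. In the same range of $k$ it is $n^{\Theta(d\log k)}$ with $d$ objectives, for $3\le d\le 2\sqrt{k}+1$. The polynomial bound rests on a geometric description of the way optimal assignments of consecutive sizes are nested.
\end{abstract}

\section{Introduction}

The ads on a search results page serve three parties. Users want ads worth clicking, advertisers want valuable clicks, and the search engine wants revenue. A standard way to reconcile these interests is to give each one a weight and to choose the assignment of ads to slots with the largest weighted sum~\cite{BCKKK}. To choose the weights sensibly, one would like a list of all the outcomes they can produce.

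The length of this list depends on how users behave. In the separable model, the probability of a click is an ad factor times a slot factor. The best assignment sorts the ads by a score that is linear in the weights, and it changes only when two scores cross or a score changes sign. With $n$ ads and $d$ objectives the list has length $n^{O(d)}$.

Aggarwal, Feldman, Muthukrishnan and P\'al~\cite{AFMP} replaced separability by a user who reads down the page, and who goes on after ad $i$ with probability $q_i$. They observed that ``best'' might refer to any combination of objectives, and solved the problem for one. The chosen ads are still sorted by a score, but the score does not tell us which ads to choose. What takes its place is a nesting property: an optimal set of $j-1$ ads extends to an optimal set of $j$ ads. They used this property to follow the optimal assignment as one bid rises. When the weights change, the values of all the ads move together. We ask whether nesting, like ranking, keeps the list of outcomes short.

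Let $T_d(n,k)$ be the largest possible number of outcomes that are uniquely best for some weights, given $n$ ads, $k$ slots and $d$ linear objectives. Precise definitions are in Section~\ref{sec:model}.

\paragraph{Two Objectives}
Our main technical result is that $T_2(n,k)=n^{O(1)}$. The bound does not depend on the numbers in the instance. Its exponent is large, and we have not tried to optimize it. In the proof we follow the gap between the best $j-1$ ads and the best $j$ ads through the dynamic program of~\cite{AFMP}. By nesting, each gap evolves without reference to the others. It draws a convex curve in the plane, which bends whenever it passes over a point representing an ad. The points move with the weights, and we show that such curves can pass over only polynomially many different sets of points. Once this set and three indices are known, a tie between two assignments corresponds to a tangent from a known point to a known polygon. There are at most two such tangents.

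\paragraph{Three or More Objectives}
One more objective changes the answer. We prove that
$$
T_d(n,k)=n^{\Theta(d\log k)}\qquad\text{for } 2\le k\le n/2 \text{ and } 3\le d\le 2\sqrt k+1 .
$$
So the trade-off among clicks, value and revenue can have superpolynomial size, although the trade-off between any two of them cannot. The lower bound uses only positive weights. Its continuation probabilities can be taken arbitrarily close to one another, whereas equal ones give a separable model. The limit on slots is also needed, since for $k=n$ the optimal assignment is again a ranking.

\subsection{Related Work}
The Markovian, or cascade, model was introduced to auction theory in~\cite{AFMP} and independently by Kempe and Mahdian~\cite{KM}; see Farina and Gatti~\cite{FG} for later work. The nesting property also appears in Chade and Smith's study of simultaneous search~\cite{CS}. Bachrach et al.~\cite{BCKKK} optimize weighted sums of clicks, welfare and revenue in position auctions. We know of no earlier study of the number of extreme outcomes with Markovian users.

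The closest results concern shortest paths whose edge lengths depend linearly on parameters. With one parameter, which corresponds to two objectives, the worst-case number of optimal paths is $n^{\Theta(\log n)}$ by results of Gusfield~\cite{Gus} and Carstensen~\cite{Car}; see also~\cite{MS}. The lower bound holds even in planar graphs~\cite{GR}, so a small planar dynamic program does not by itself give a polynomial bound. Chillara, Gajjar and Raja~\cite{CGR} proved the bound $n^{O(d\log n)}$ for $d$ parameters. These results concern sums along a path, while our values are also multiplied by continuation probabilities. Our upper bound for $d\ge3$ adapts the doubling argument of~\cite{Gus,CGR}. Our lower bound takes from~\cite{Car,MS} the plan of joining a constant number of copies of an instance by a layer with many choices.

Polynomial bounds in parametric optimization often come from showing that the feasible polytope has few edge directions; see Onn and Rothblum~\cite{OR} and Michini and Wang~\cite{MW}. Such an argument gives a polynomial bound for every fixed $d$. By our lower bound, it cannot give our result for $d=2$.

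\subsection{Outline}
Section~\ref{sec:model} gives the definitions. Section~\ref{sec:two} proves the polynomial bound for two objectives, and Section~\ref{sec:three} proves the bounds for three or more. Section~\ref{sec:alg} gives the algorithmic consequence, and Section~\ref{sec:end} lists open questions.

\section{Markov User Model with Several Objectives}
\label{sec:model}

There are $n\ge2$ ads and $k\le n$ slots. Ad $i$ has a continuation probability $q_i\in(0,1)$. An {\em assignment} $X=(x_1,\dots,x_j)$ is a list of at most $k$ distinct ads, from the top of the page down. An {\em objective} is a vector $e\in\mathbb R^n$, where $e_i$ is the gain when the user sees ad $i$. The value of $X$ is
$$
e(X)=e_{x_1}+q_{x_1}\bigl(e_{x_2}+q_{x_2}(\cdots+q_{x_{j-1}}e_{x_j})\bigr).
$$
If ad $i$ has click-through rate $p_i$ and bid $b_i$, then $e_i=p_i$ counts clicks and $e_i=p_ib_i$ (the {\em ecpm}) measures advertiser value. Revenue is represented, as in~\cite{BCKKK}, by $p_i$ times the virtual value of bidder $i$, which may be negative.

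Given objectives $e^1,\dots,e^d$, the {\em outcome} of $X$ is $\pi(X)=(e^1(X),\dots,e^d(X))$. The convex hull $P$ of all outcomes is what randomized assignments can achieve. An {\em extreme outcome} is a vertex of $P$, and $T_d(n,k)$ is the maximum number of extreme outcomes over all instances.

A weight vector $w\in\mathbb R^d$ gives the objective $e_i(w)=\sum_t w_te^t_i$, under which $X$ has value $w\cdot\pi(X)$. We omit $w$ when it is fixed. As in~\cite{AFMP}, the {\em adjusted ecpm} of ad $i$ is $a_i=e_i/(1-q_i)$. It is a linear form in $w$.

\begin{example}
Take the three ads of \cite[Example 1]{AFMP}, with $q=(.75,.2,.8)$ and two slots. Move from the objective $(1,2,.85)$ to the objective $(1,2,.95)$. Neither the order of the $e_i$ nor the order of the $a_i$ changes on the way. Yet at $e_3=.9$ the optimal assignment switches from $(1,2)$, of value $2.5$, to $(3,2)$, of value $e_3+1.6$.
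\end{example}

Putting ad $i$ on top of a list of value $v$ gives the value
$$
f_i(v)=e_i+q_iv=a_i-q_i(a_i-v).
$$
Since $f_i(f_j(v))-f_j(f_i(v))=(1-q_i)(1-q_j)(a_i-a_j)$, an optimal assignment is sorted by adjusted ecpm \cite[Theorem 1]{AFMP}. It has no ad with $a_i<0$, since its last ad could then be deleted with profit. We use one further fact \cite[Theorem 3]{AFMP}.

\medskip\noindent{\bf Nesting.} {\em Let $J$ be a set of ads with positive values, and let $1\le j\le |J|$. Every best set of $j-1$ ads from $J$ is contained in some best set of $j$ ads from $J$.}
\medskip

A sufficiently small perturbation of a finite point set cannot reduce the number of vertices of its convex hull. In proving upper bounds we may therefore assume that the instance is {\em generic}: the $q_i$ are distinct, the forms $a_i$ are distinct and nonzero, and assignments that use different sets of ads have different outcomes.

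A {\em chamber} is a connected component of the set of $w$ for which $0,a_1(w),\dots,a_n(w)$ are distinct. Any $N$ linear forms on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns, and $O(N)$ when $d=2$. So there are $n^{O(d)}$ chambers, and $O(n^2)$ when $d=2$.

When working in a chamber, we delete the negative ads and number the rest so that
$$0<a_1<a_2<\dots<a_{n'} .$$
Thus {\em larger indices go higher on the page}. An optimal assignment is determined by its set of ads, which has size $\min(k,n')$. We identify a set $S$ with its sorted list. We write $q(S)=\prod_{i\in S}q_i$, and $f_S$ for the composition of the maps $f_i$, $i\in S$, with the largest index outermost. Note that $f_S(v)$ is a weighted average of $v$ and the $a_i$ with $i\in S$. Intervals such as $(m,i]$ denote sets of ads.

\section{Properties of Two-Objective Trade-offs}
\label{sec:two}

Throughout this section $d=2$. We first describe pairs of nested optimal sets, then count the descriptions, and finally count the edges of $P$. A chamber is fixed in the first two steps.

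\subsection{Gaps and Trajectories}

Let $h_t=q_t/(1-q_t)$ be the odds of continuing past ad $t$, so that $1/q_t=1+1/h_t$. A {\em trajectory} at $w$ on an interval $I$ of ads consists of positive {\em heights} $y_t$ and positive {\em slopes} $s_t$, for $t\in I$, such that whenever $t,t+1\in I$,
$$
y_{t+1}=y_t+s_t(a_{t+1}-a_t),\qquad
s_{t+1}=\begin{cases}s_t/q_{t+1}&\text{if } y_{t+1}\ge h_{t+1},\\ s_t&\text{otherwise.}\end{cases}
$$
Its {\em trace} is the set $\{t\in I: y_t\ge h_t\}$. One can picture an increasing convex curve that bends whenever it passes over one of the points $(a_t,h_t)$. The empty interval has the empty trace.

Call a set {\em best in $J$} if it has the largest value among the subsets of $J$ of its size. The next theorem refines nesting by describing the ads above the added ad.

\begin{theorem}
\label{thm:gap}
Let $w$ be in the chamber and let $1\le j\le i\le n'$. There are an ad $m\le i$, a set $B$ that is best in $[1,m)$, and the trace $M$ of a trajectory at $w$ on $(m,i]$, such that $B\cup M$ and $B\cup\{m\}\cup M$ are best in $[1,i]$ and have sizes $j-1$ and $j$.
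\end{theorem}

\begin{proof}
Let $V_t(r)$ be the largest value of $r$ ads from $[1,t]$. For $1\le r\le t$, call the pair $\Gamma_t(r)=(V_t(r-1),V_t(r))$ a {\em gap}. A gap $(v,u)$ {\em accepts} ad $t$ if $f_t(v)\ge u$.

Say that $t$ is {\em used at $r$} if it belongs to some best $r$-subset of $[1,t]$. In that case $V_t(r)=f_t(V_{t-1}(r-1))$, and otherwise $V_t(r)=V_{t-1}(r)$. Ad $t$ is used at $t$ and is not used at $0$. For $0<r<t$, it is used at $r$ exactly when $\Gamma_{t-1}(r)$ accepts it. By nesting, if $t$ is used at $r-1$ then it is used at $r$. So there are three cases.
\begin{itemize}
\item Ad $t$ is used at both $r-1$ and $r$. Then $\Gamma_{t-1}(r-1)$ accepts $t$, and applying $f_t$ to both of its entries gives $\Gamma_t(r)$.
\item Ad $t$ is used at neither. Then $\Gamma_{t-1}(r)$ does not accept $t$, and it equals $\Gamma_t(r)$.
\item Ad $t$ is used at $r$ only. Then $\Gamma_t(r)=(v,f_t(v))$, where $v=V_{t-1}(r-1)$.
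\end{itemize}
Follow $\Gamma_i(j)$ backwards until the third case occurs, at some ad $m$. Let $M$ be the set of ads in $(m,i]$ at which the first case occurred. Then $\Gamma_i(j)=(f_M(v),f_M(f_m(v)))$, where $v$ is the value of a set $B$ of size $j-1-|M|$ that is best in $[1,m)$.

It remains to show that $M$ is a trace. The gap starts with width $f_m(v)-v=(1-q_m)(a_m-v)>0$. For $t\in(m,i]$, let $(v,u)$ now denote the gap just before ad $t$, and put
$$y_t=\frac{a_t-u}{u-v}>0.$$
Let $s_t$ be the reciprocal of the width just after ad $t$. The condition $f_t(v)\ge u$ rearranges to $y_t\ge h_t$. Applying $f_t$ multiplies both $a_t-u$ and $u-v$ by $q_t$. So it leaves their ratio equal to $y_t$ and divides the slope by $q_t$. Whether or not $t$ is accepted, we get $y_{t+1}=y_t+s_t(a_{t+1}-a_t)$.
\end{proof}

\subsection{Counting Traces}

\begin{theorem}
\label{thm:traces}
Fix an interval $I$. The trajectories on $I$, taken at all $w$ in the chamber, have $O(n^{19}\log n)$ different traces.
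\end{theorem}

\begin{proof}
Put $H=16n$. Call a trajectory {\em low} if all its heights are at most $H$, and {\em high} if they all exceed $H$. Heights increase, so every trajectory is a low one followed by a high one, with at most $n+1$ choices for the dividing point. The theorem thus follows from Claims~\ref{claim:low} and~\ref{claim:high} below, which have the following setup in common.

Two traces $M,M'$ {\em zigzag} if there are $i<j<l$ with $i,l\in M\setminus M'$ and $j\in M'\setminus M$. A family with no zigzag is {\em strongly separated} in the sense of~\cite{LZ}. It shatters no three-element set, so by the Sauer--Shelah lemma~\cite{Sauer} it has at most $1+n+\binom n2$ members.

A {\em test} compares a ratio of two linear forms, both positive on the chamber, with a constant. Its result is $<$, $=$ or $>$. Any $N$ tests divide the chamber into $O(N)$ classes with equal results. We will choose tests that tell $w$ from $w'$ whenever a trace at $w$ and a trace at $w'$ zigzag. The number of traces is then $O(Nn^2)$.

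Suppose that the trajectories $(y,s)$ at $w$ and $(y',s')$ at $w'$ have traces $M,M'$ that zigzag. Take $i$ and $l$ to be the members of $M\setminus M'$ nearest to $j$ on either side. Then
\begin{equation}
\label{eq:contain}
M\cap(i,l)\subseteq M'\setminus\{j\}.
\end{equation}
We also have $y'_i<h_i\le y_i<y_j<h_j\le y'_j<y'_l<h_l\le y_l$. So $L=h_j-h_i$ and $R=h_l-h_j$ are positive, and
\begin{equation}
\label{eq:rise}
y_j-y_i<L<y'_j-y'_i,\qquad y'_l-y'_j<R<y_l-y_j .
\end{equation}
Write $g_t$ for the linear form $a_{t+1}-a_t$, and put $\gamma=\ln(1/q_j)=\ln(1+1/h_j)$.

\begin{claim}
\label{claim:low}
The low trajectories on an interval have $O(n^9\log n)$ traces.
\end{claim}

\begin{proof}
Here $h_j\le y'_j\le H$, so $\gamma\ge 1/(2H)$. Put $\eps=1/(16H)$, so that $-2\ln(1-\eps)\le4\eps\le\gamma/2$. Let $\delta_t=s_tg_t(w)$ and $\delta'_t=s'_tg_t(w')$ be the increments in height. There are $b\in[i,j)$ and $c\in[j,l)$ with
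$$
\delta'_b\ge x_b:=(1-\eps)\delta_b+\eps L/n,\qquad
\delta_c\ge x_c:=(1-\eps)\delta'_c+\eps R/n,
$$
since otherwise summing would contradict~\eqref{eq:rise}. Also by~\eqref{eq:rise}, we have $\eps L/n\le x_b\le L$ and $\eps R/n\le x_c\le R$.

Let $N=M'\cap(b,c]$, which contains $j$. Then $s'_b/s'_c=q(N)$, and $s_b/s_c\ge q(N)/q_j$ by~\eqref{eq:contain}. Therefore
$$
\frac{g_c(w')}{g_b(w')}\le\frac{x_c\,q(N)}{(1-\eps)x_b},\qquad
\frac{g_c(w)}{g_b(w)}\ge\frac{(1-\eps)x_c\,q(N)}{q_j\,x_b}.
$$
Let $Z$ be the logarithm of the first of these bounds. Then $\ln(g_c/g_b)$ is at most $Z$ at $w'$, and at least $Z+\gamma/2$ at $w$.

We now locate $Z$ approximately from the indices alone. Let $C=\{t\in(b,c]:h_t\le\eps h_j/(2n)\}$. We claim that $C\subseteq N$. If $h_i\ge h_j/2$, then each $t\in C$ has $y_t\ge y_i\ge h_j/2\ge h_t$, so $t$ is in $M$ and hence in $M'$. If $h_i<h_j/2$, then $L>h_j/2$, and each $t\in C$ has $y'_t\ge\delta'_b\ge\eps L/n\ge h_t$. This proves the inclusion.

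Each $t\in N\setminus C$ has $\ln(1/q_t)=\ln(1+1/h_t)\le\gamma+\ln(2n/\eps)$. With $Z_0=\ln(q(C)R/L)$ we get
$$
|Z-Z_0|\le 1+\ln(n/\eps)+n\bigl(\gamma+\ln(2n/\eps)\bigr)=O(\gamma n^2\log n).
$$
Both $Z_0$ and $\gamma$ depend only on $(i,b,j,c,l)$. For each such tuple, test $g_c/g_b$ against $\exp(Z_0+r\gamma/4)$ for all integers $r$ of absolute value up to a large enough constant times $n^2\log n$. One of these $O(n^7\log n)$ tests tells $w$ from $w'$.
\end{proof}

For high trajectories $\gamma$ can be arbitrarily small, so this grid of tests would be too large. We first remove the effect of the points that lie far below the curve.

\begin{claim}
\label{claim:high}
The high trajectories on an interval have $O(n^9)$ traces.
\end{claim}

\begin{proof}
Call the interval $I$ and its first ad $t_0$. If $C$ is a subset of the trace $M$, we can {\em absorb} $C$ by putting
$$
\tilde s_t=s_t\,q(C\cap[t_0,t]),\qquad
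\tilde g_t=g_t/q(C\cap[t_0,t]),\qquad
\tilde a_t=\sum_{t_0\le r<t}\tilde g_r .
$$
We still have $y_{t+1}-y_t=\tilde s_t\tilde g_t$, but the new slope changes only at the ads of $M\setminus C$. The linear forms $\tilde a_t$ depend only on $I$ and $C$.

Every high trace contains $C_0=\{t\in I:h_t\le H\}$. If we absorb any set that contains $C_0$, the new slopes vary by a factor of at most $(1+1/H)^n<2$. Absorb $C_0$ first, and let $\ell_t=y_{t_0}+\tilde s_{t_0}\tilde a_t(w)$. Then $H<\ell_t\le y_t\le2\ell_t$. So the set $C=\{t\in I:h_t\le\ell_t\}$ satisfies
\begin{equation}
\label{eq:C}
C_0\subseteq C\subseteq M,\qquad h_t>y_t/2\quad\text{for all } t\in I\setminus C .
\end{equation}
The set $C$ is determined by the signs of at most $n$ fixed affine functions of the point $(y_{t_0},\tilde s_{t_0}w)\in\mathbb R^3$. Hence there are $O(n^3)$ possible sets $C$. Fix one, consider only the trajectories that give it, and from now on absorb $C$ in place of $C_0$. It suffices to find $O(n^4)$ tests that detect every zigzag among these trajectories.

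In such a zigzag $j\notin C$, so $h_j>H$. Let $N=(M\setminus C)\cap(i,l)$, and let $\omega_t=\tilde s_t/\tilde s_j<2$ for $t\in[i,l)$. Then $\omega_{j-1}=\omega_j=1$. The difference $\omega_t-\omega_{t-1}$ is $\omega_{t-1}/h_t$ for $t\in N$, and zero for the other $t\in(i,l)$. Treating the $\omega_t$ as constants, define the linear forms
$$
D_-=\sum_{i\le t<j}\omega_t\tilde g_t,\qquad D_+=\sum_{j\le t<l}\omega_t\tilde g_t .
$$
By~\eqref{eq:contain}, the second trajectory bends wherever the first one does in $(i,l)$. So $\tilde s'_t\le\tilde s'_{j-1}\omega_t$ for $t\in[i,j)$, and $\tilde s'_t\ge\tilde s'_j\omega_t$ for $t\in[j,l)$. Also $\tilde s'_{j-1}=q_j\tilde s'_j$. Hence~\eqref{eq:rise} gives
\begin{equation}
\label{eq:ratio}
\frac{D_+(w)}{D_-(w)}>\frac RL,\qquad \frac{D_+(w')}{D_-(w')}<q_j\,\frac RL .
\end{equation}

We split this ratio into a part that depends only on $(i,j,l)$ and a small correction. Define
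$$
\psi_t=\frac{h_j}{h_t}\cdot\frac{\tilde a_t-\tilde a_i}{\tilde a_j-\tilde a_i}\quad(i<t<j),\qquad
\psi_t=\frac{h_j}{h_t}\cdot\frac{\tilde a_l-\tilde a_t}{\tilde a_l-\tilde a_j}\quad(j<t<l).
$$
Let $\Sigma_-$ and $\Sigma_+$ be the sums of $\omega_{t-1}\psi_t/h_j$ over the $t\in N$ with $t<j$ and with $t>j$, respectively. Summation by parts gives $D_-=(\tilde a_j-\tilde a_i)(1-\Sigma_-)$ and $D_+=(\tilde a_l-\tilde a_j)(1+\Sigma_+)$. Put
$$
G=\ln\frac{L(\tilde a_l-\tilde a_j)}{R(\tilde a_j-\tilde a_i)},\qquad
E=\ln\frac{1+\Sigma_+}{1-\Sigma_-}.
$$
Since $\gamma\ge1/(2h_j)$, inequality~\eqref{eq:ratio} implies
\begin{equation}
\label{eq:GE}
G(w)+E(w)>0,\qquad G(w')+E(w')<-\frac1{2h_j}.
\end{equation}

We next show that $\psi_t(w')<4$ for all $t\in N$. If $t>j$, then~\eqref{eq:C} for the second trajectory gives $h_t>y'_t/2\ge h_j/2$, which suffices. If $t<j$, let $\theta$ be the value of $(\tilde a_t-\tilde a_i)/(\tilde a_j-\tilde a_i)$ at $w'$. The slopes vary by a factor less than $2$, so $y'_t-y'_i\ge\theta(y'_j-y'_i)/2$. Thus $y'_t\ge\theta y'_j/2\ge\theta h_j/2$, and~\eqref{eq:C} gives $h_t>\theta h_j/4$, as required.

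We use two kinds of tests, for all choices of indices. We compare each $\psi_t$ with the multiples of $1/H$ in $[0,4]$. We also compare $G$ with $-r/(4h_j)$ for $r=0,\dots,4H+1$. Each of these functions involves three indices, so there are $O(n^4)$ tests.

Suppose that the tests of the first kind agree at $w$ and $w'$. Then for $t\in N$ the two values of $\psi_t$ lie in $(0,4)$ and differ by at most $1/H$. At both points $\Sigma_-+\Sigma_+\le8n/h_j\le1/2$. In this range both partial derivatives of $E$ with respect to $\Sigma_\pm$ lie in $[0,2]$. Hence
$$
0\le E(w)\le \frac H{h_j},\qquad |E(w)-E(w')|\le\frac{4n}{Hh_j}=\frac1{4h_j}.
$$
By~\eqref{eq:GE}, the closed interval from $-E(w)-1/(4h_j)$ to $-E(w)$ lies strictly between $G(w')$ and $G(w)$. It contains one of the numbers $-r/(4h_j)$, so a test of the second kind tells $w$ from $w'$.
\end{proof}

Multiplying the bounds of the two claims by the number of dividing points proves the theorem.
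\end{proof}

\subsection{The Number of Extreme Outcomes}

We have not bounded the number of possible sets $B$ in Theorem~\ref{thm:gap}. In the plane, convexity makes this unnecessary.

\begin{theorem}
\label{thm:two}
Every instance with $n$ ads and two objectives has $O(n^{24}\log n)$ extreme outcomes.
\end{theorem}

\begin{proof}
We may assume that the instance is generic and that $P$ is two-dimensional. We count the outer unit normals $w$ of its edges. Only $O(n^2)$ unit vectors lie outside all chambers, so let $w$ lie in a chamber.

Two different sets $S,S'$ of the same size are optimal at $w$. Let $l$ be the largest ad in their symmetric difference, say $l\in S$. The sets $S\cap[1,l)$ and $S'\cap[1,l)$ have sizes $j-1$ and $j$ for some $j$. Both are best in $[1,l)$, since otherwise $S$ or $S'$ could be improved. As $S$ and $S'$ agree above $l$, we get $f_l(V_{l-1}(j-1))=V_{l-1}(j)$.

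Apply Theorem~\ref{thm:gap} with $i=l-1$. The sets $B\cup M\cup\{l\}$ and $B\cup\{m\}\cup M$ have equal value at $w$. The difference of their outcomes is
$$
q(M)(q_l-q_m)\bigl(\pi(B)-o\bigr),\qquad\text{where}\quad
o=\frac{\pi(M\cup\{m\})-\pi(M\cup\{l\})}{q(M)(q_l-q_m)} .
$$
This difference is orthogonal to $w$, and it is nonzero by genericity.

Let $P'$ be the convex hull of the outcomes of the subsets of $[1,m)$ of size $|B|$. Since $B$ is best, the line through $o$ with normal $w$ supports $P'$ at the point $\pi(B)\ne o$. At most two lines through a given point support a given planar convex set at another point. Both $o$ and $P'$ are determined by the chamber, the numbers $m$, $l$, $|B|$, and the trace $M$. By Theorem~\ref{thm:traces} there are $O(n^2\cdot n^3\cdot n^{19}\log n)$ choices for these, and each leaves at most four choices for $w$.
\end{proof}

\section{Trade-offs among Three or More Objectives}
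\label{sec:three}

In three dimensions a polytope can have many tangent planes through a point, so the last step above fails. We show that the polynomial bound fails with it. We first build many outcomes in a setting where each slot has its own candidates, then realize that setting with ads, and finally prove the matching upper bound.

\subsection{Chains and Peaks}

A {\em stage} is a map $v\mapsto\max_t(\ell_t(\lambda)+\sigma_tv)$. Each term is an {\em option}, in which $\ell_t$ is an affine function of a parameter vector $\lambda$ and the {\em multiplier} $\sigma_t$ is a positive constant. A {\em chain} is a composition of stages.

For $\lambda=(x,y)$ we use the coordinates $x$ and $z=x^2-y$. The affine functions of $\lambda$ are then the linear combinations of $1$, $x$ and $z-x^2$. This space is preserved when $x$ is shifted with $z$ held fixed, so such a shift takes chains to chains. A {\em peak} of a chain $A(x,z,v)$ is a point $(x_0,z_0)$ such that, in a neighborhood of $(x_0,z_0,0)$,
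\begin{equation}
\label{eq:peak}
A(x,z,v)=\alpha\bigl(z-z_0-(x-x_0)^2\bigr)+\theta v
\end{equation}
with constants $\alpha,\theta>0$. The right side is affine in $(x,y)$, with gradient $\alpha(2x_0,-1)$.

\begin{theorem}
\label{thm:chain}
For all integers $m,K\ge1$ and every $\delta>0$, there is a chain of $2^m-1$ stages, with $K$ options each, that has $K^m$ peaks with distinct $x$-coordinates. All its multipliers, and the constants $\alpha,\theta$ at these peaks, are within $\delta$ of $1$.
\end{theorem}

\begin{proof}
For $m=1$ take $A=\max_{1\le t\le K}(z-(x-t)^2+v)$, with peaks $(t,0)$.

For the step from $m$ to $m+1$, choose distinct $\tau_1,\dots,\tau_K\in(0,1)$ so small that $\sigma_t=(1-\tau_t)/(1+\tau_t)$ and $1/(1+\tau_t)$ are within $\delta/2$ of $1$. Let $A$ be a chain for $m$ and $K$, with a tolerance $\delta'\le\delta$ to be chosen below. For $\eps>0$ define
$$
g(v)=\max_t\bigl(2\eps^2(1-\tau_t)+\sigma_tv\bigr),\qquad
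A'(x,z,v)=\tfrac12\,A\Bigl(x-\eps,\,z,\;g\bigl(A(x+\eps,z,2v)\bigr)\Bigr).
$$
Doubling the input of a chain and halving its output just halves each $\ell_t$. So $A'$ is a chain of $2^{m+1}-1$ stages, whose multipliers are those of $A$ and $g$.

Consider a peak $(x_0,z_0)$ of $A$. Substitute $x=x_0+\eps\xi$, $z=z_0+\eps^2\zeta$ and $v=\eps^2\nu$, with $|\xi|,|\zeta|,|\nu|<2$. For small $\eps$, equation~\eqref{eq:peak} applies to both copies of $A$. It gives $A'=\eps^2\max_t\phi_t$, where
\begin{align*}
\phi_t&=\tfrac12\alpha\bigl(\zeta-(\xi-1)^2\bigr)+\tfrac12\alpha\theta\sigma_t\bigl(\zeta-(\xi+1)^2\bigr)+\theta(1-\tau_t)+\theta^2\sigma_t\nu\\
&=\alpha_t\bigl(\zeta-\zeta_t-(\xi-\xi_t)^2\bigr)+\theta^2\sigma_t\nu
\end{align*}
and
$$
\alpha_t=\frac{\alpha(1+\theta\sigma_t)}2,\qquad
\xi_t=\frac{1-\theta\sigma_t}{1+\theta\sigma_t},\qquad
\zeta_t=1-\xi_t^2-\frac{\theta(1-\tau_t)}{\alpha_t}.
$$

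If $\alpha=\theta=1$, then $\alpha_t=1/(1+\tau_t)$, $\xi_t=\tau_t$ and $\zeta_t=0$. At the point $(\xi_t,\zeta_t,0)$ we then have $\phi_t=0$, and $\phi_u=-\alpha_u(\tau_t-\tau_u)^2<0$ for $u\ne t$. By continuity there is a $\delta'$, depending only on $\delta$ and the $\tau_t$, such that the following hold whenever $\alpha$ and $\theta$ are within $\delta'$ of $1$:
\begin{itemize}
\item the $\xi_t$ are distinct, and $|\xi_t|,|\zeta_t|<1$;
\item $\phi_t$ is the only term that attains the maximum at $(\xi_t,\zeta_t,0)$;
\item $\alpha_t$ and $\theta^2\sigma_t$ are within $\delta$ of $1$.
\end{itemize}
Choose this $\delta'$, then $A$, and then $\eps$. Each peak of $A$ gives the $K$ peaks $(x_0+\eps\xi_t,\,z_0+\eps^2\zeta_t)$ of $A'$, with constants $\alpha_t$ and $\theta^2\sigma_t$. For small $\eps$, all $K^{m+1}$ of them have distinct $x$-coordinates.
\end{proof}

\subsection{From Chains to Ads}

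In an auction any ad may go in any slot. We now choose the ads so that each one is only worth placing in the slot intended for it.

\begin{theorem}
\label{thm:lower}
Let $r,m,K\ge1$ be integers with $r(2^m-1)\le k$ and $k+r(2^m-1)(K-1)\le n$. Let $Q\in(0,1)$ and $\eta>0$. There is an instance with $n$ ads, $k$ slots and $2r+1$ objectives in which each of $K^{rm}$ outcomes is uniquely best for some positive weight vector. Every $q_i$ is within $\eta$ of $Q$, and every $e^t_i$ is within $\eta$ of $1$.
\end{theorem}

\begin{proof}
We may assume that $\eta<\min(Q,1-Q)$. For $\kappa>0$ let $F(v)=1+Qv+\kappa v^2$. Put $v_0=0$ and $v_j=F(v_{j-1})$, so that $v_0<v_1<\dots<v_k$. An ad of {\em type} $j$, for $1\le j\le k$, has value $1-\kappa v_{j-1}^2$ and continuation probability $Q_j=Q+2\kappa v_{j-1}$. Fix $\kappa$ so small that these are within $\eta/2$ of $1$ and $Q$. The map of such an ad is a tangent of $F$:
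$$
v\mapsto v_j+Q_j(v-v_{j-1})=F(v)-\kappa(v-v_{j-1})^2 .
$$
The function $F$ is strictly increasing for $v\ge0$. By induction, the lowest $j$ ads of any list have value at most $v_j$, with equality only if their types are $1,\dots,j$ from the bottom up. So, if every type is present, the optimal assignments are those with types $1,\dots,k$ in this order. There are finitely many sequences of at most $k$ types. Hence there is an $\eta'\in(0,\eta/2)$ such that every optimal assignment still has this form after each value and each continuation probability is changed by at most $\eta'$.

Take a chain $A$ from Theorem~\ref{thm:chain} with a small $\delta$. Compose $r$ copies of it, each with its own pair of parameters. Add identity stages until there are $k$ stages, and duplicate options until there are $n$ options in all. Let $\Phi(\lambda)$, for $\lambda\in\mathbb R^{2r}$, be the output on input $0$. Choose one peak for each copy. At the resulting point $\lambda$, every copy has input $0$ and output $0$. By~\eqref{eq:peak}, $\Phi$ is affine near this point, and its gradient in each pair of parameters is a positive multiple of the corresponding vector $(2x_0,-1)$. This gives $K^{rm}$ points at which $\Phi$ has different gradients. Take a simplex in $\mathbb R^{2r}$ that contains them in its interior.

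For each option $\ell(\lambda)+\sigma v$ of the $j$th stage, create an ad with the map
$$
v\mapsto v_j+Q_j\sigma\,(v-v_{j-1})+\eps\,Q_1\cdots Q_j\,\ell(\lambda).
$$
Its continuation probability is the constant $Q_j\sigma$, and its value is affine in $\lambda$. Choose first $\delta$ and then $\eps>0$ small enough that this ad is within $\eta'$ of type $j$ throughout the simplex. An optimal assignment then takes one option from each stage, in order.

Write the value of its lowest $j$ ads as $v_j+\eps Q_1\cdots Q_j\,u_j$. Then $u_0=0$ and $u_j=\ell(\lambda)+\sigma u_{j-1}$. The multipliers are positive, so maximizing at each stage is optimal, and the optimal value is $v_k+\eps Q_1\cdots Q_k\,\Phi(\lambda)$.

Let the $2r+1$ objectives be the vectors of ad values at the corners of the simplex. The barycentric coordinates of each of our $K^{rm}$ points form a positive weight vector. The homogeneous function $w\mapsto\max_{p\in P}w\cdot p$ is linear near each of these vectors, and the linear functions are different. The gradient of each one is the unique best point of $P$ for that weight vector.
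\end{proof}

For $r=1$, the three objectives can be read as clicks, value and revenue. After scaling each of them, we can write them as $p_i$, $p_ib_i$ and $p_ic_i$, with $0<p_i<1$ and $0<c_i<b_i$. The number $c_i$ is the virtual value of $b_i$ under the uniform distribution on $[0,2b_i-c_i]$.

\subsection{A Matching Upper Bound}

We double the number of slots repeatedly, as in~\cite{Gus,CGR}. Here the best upper half of a list depends on the value of its lower half. We therefore keep the best lists for all such values, and use Theorem~\ref{thm:two} to bound how many there are.

\begin{theorem}
\label{thm:upper}
For all $d\ge1$ and $2\le k\le n$, we have $T_d(n,k)\le n^{O(d\log k)}$.
\end{theorem}

\begin{proof}
Assume that the instance is generic. Every extreme outcome is uniquely best on an open set of weights, and hence at some $w$ in a chamber. So we fix a chamber. For $w$ in it, a nonempty interval $I$ of ads, and $1\le j\le|I|$, let
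$$
U_{I,j}(v)=\max\{f_S(v):S\subseteq I,\ |S|=j\}\qquad(0\le v<a_{\min I}).
$$
Then $U_{I,j}(v)-v$ is the optimal value with $j$ slots when the ads of $I$ have the positive values $e_i(w)-(1-q_i)v$. As $v$ varies, these are weighted sums of two objectives. By Theorem~\ref{thm:two}, the functions $U_{I,j}$ have at most $n^c$ linear pieces altogether, for an absolute constant $c\ge1$.

A {\em $t$-catalogue} for $w$ is a family of at most $n^c$ sets that contains a maximizer of $U_{I,j}(v)$ for every $I$, every $v$ and every $j\le2^t$. We show that there is a list of $n^{O(dt)}$ families that includes a $t$-catalogue for each $w$ in the chamber. For $t=0$, the family of singletons serves for all $w$.

Let $\mathcal C$ be a $t$-catalogue for $w$. Let $\mathcal C'$ consist of all unions of one or two members of $\mathcal C$. Take a maximizer of $U_{I,j}(v)$ with $2^t<j\le2^{t+1}$. Split $I$ into a lower interval $I_1$, containing exactly $2^t$ of its ads, and an upper interval $I_2$. Replace the lower part by a maximizer of $U_{I_1,2^t}(v)$ from $\mathcal C$. The resulting value $v'$ lies in $[0,a_{\min I_2})$. Replace the upper part by a maximizer of $U_{I_2,j-2^t}(v')$ from $\mathcal C$. Neither step loses value, so $\mathcal C'$ contains maximizers for all $j\le2^{t+1}$.

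Now prune $\mathcal C'$. For each linear piece of each $U_{I,j}$ with $j\le2^{t+1}$, keep the lexicographically first $j$-subset of $I$ in $\mathcal C'$ that gives this piece. The result is a $(t+1)$-catalogue for $w$.

For $S\in\mathcal C'$, the line $v\mapsto f_S(v)$ has the constant slope $q(S)$ and an intercept linear in $w$. So two nonparallel lines cross at a value of $v$ that is linear in $w$. The result of pruning is determined by the order of the intercepts, together with the order of the crossing values, the $a_i$ and $0$. These orders are given by the signs of $n^{O(1)}$ linear forms that depend only on $\mathcal C$. Thus each $\mathcal C$ gives rise to $n^{O(d)}$ families, which completes the induction.

For $t=\lceil\log_2k\rceil$, a $t$-catalogue for $w$ contains an optimal assignment at $w$. Multiplying the numbers of chambers, families and members gives the bound.
\end{proof}

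\begin{corollary}
\label{cor:main}
If $2\le k\le n/2$ and $3\le d\le2\sqrt k+1$, then $T_d(n,k)=n^{\Theta(d\log k)}$, with absolute constants. In particular, $T_3(n,k)=n^{\Theta(\log k)}$ for $2\le k\le n/2$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take
$$
r=\lfloor(d-1)/2\rfloor,\qquad m=\lfloor\log_2(k^{1/4}+1)\rfloor,\qquad K=1+\lfloor(n/2)^{1/4}\rfloor .
$$
Then $r(2^m-1)\le k^{3/4}$ and $k+k^{3/4}(K-1)\le n$, so Theorem~\ref{thm:lower} applies. If $d$ is even, repeat one objective. Finally, $r\ge d/4$, $m\ge\frac18\log_2k$ and $K\ge n^{1/8}$.
\end{proof}

\section{Computing the Trade-off Curve}
\label{sec:alg}

For one weight vector, we discard the ads without positive value and run the dynamic program of~\cite{AFMP}, which uses $O(n\log n+nk)$ arithmetic operations. The method of Eisner and Severance~\cite{ES} finds all linear pieces of a one-parameter value function on a segment, with a constant number of such calls per piece. It solves the problem at the two ends, solves it again where the two resulting lines cross, and recurses if it finds a better solution there.

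With two objectives, we apply this method to the four sides of a square around the origin in weight space. This finds every extreme outcome, and by Theorem~\ref{thm:two} it makes polynomially many calls. Each weight vector that it tries is a corner or is determined by two outcomes, so it has polynomial bit length. A convex function attains its maximum over $P$ at a vertex, and we obtain the following.

\begin{theorem}
Given rational continuation probabilities and two rational objectives, one can list all extreme outcomes, with an assignment for each, in polynomial time. Hence any convex function of the two objectives can be maximized exactly over all assignments with polynomially many evaluations.
\end{theorem}

With three objectives, Corollary~\ref{cor:main} shows that the list can be too long to write down in polynomial time.

\section{Concluding Remarks}
\label{sec:end}

For two objectives, nesting gives the same kind of guarantee as ranking: only polynomially many outcomes need to be considered. For three objectives it does not, even among nearly identical ads.

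The exponent in Theorem~\ref{thm:two} is probably far from the truth, and finding the order of $T_2(n,k)$ is the main question left open. We also do not know the constant in the exponent of $T_3(n,k)$. Our lower bound uses finely tuned ads, so the behavior of randomly perturbed instances may be quite different. Finally, the proof of Theorem~\ref{thm:two} relies on sorting and nesting. We do not know whether a polynomial bound holds when continuation probabilities depend on the slot as well as the ad.

\end{document}
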